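# NONCONVEX ROUNDING SETS IN REGULARIZATION BY ERASEMENT

Claude

*Autonomous unpublished manuscript*

## Abstract

Erasement by the dilates of a convex set obeys a semigroup law. By a theorem of Matheron, no other compact subset of $\mathbf R^n$ has this property. We examine the question for closed bounded subsets of a Banach space. Convexity remains necessary if the space has the Radon–Nikodým property or contains no copy of $\ell^1$. It is not necessary in $L^1(0,\infty)$, nor in a certain space with a 1-unconditional basis. As a consequence we determine the dual spaces, and the spaces of continuous functions on compact sets, in which Matheron's theorem survives.

## 1. Introduction

A closed set $E$ can be regularized from inside by keeping only those translates of a fixed set $B$ which fit into it. This is the opening of mathematical morphology [12]. Martínez-Legaz and Penot [11] studied it in normed spaces under the name of erasement, and we adopt their notation:
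$$E\boxminus B:=\{x: x+B\subset E\},\qquad E_B:=\operatorname{cl}((E\boxminus B)+B).$$
They allow a general $B$ at a single scale, but take a ball when the scale varies. They then show that the regularized set grows as the radius decreases [11, Prop. 2.10 (b)], and that
$$(E_{sB})_{tB}=E_{(s\vee t)B}\qquad\text{for all closed } E \text{ and all } s,t>0 \tag{1}$$
[11, Cor. 2.11], where $s\vee t=\max(s,t)$. Their proofs work for every convex $B$. Among compact subsets of $\mathbf R^n$ one can go no further: Matheron [12, Section 1-5] proved that the monotonicity forces $B$ to be convex. The classical argument uses extreme points, which a closed bounded convex set in a Banach space may lack.

We ask here how far (1) extends among the nonempty closed bounded subsets of a Banach space. The answer depends on the space. In spaces with the Radon–Nikodým property, and in spaces containing no copy of $\ell^1$, it extends to no nonconvex set. In $L^1(0,\infty)$, on the other hand, it holds for
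$$B=\Big\{f:\ \int_t^\infty f^*(s)\,ds\le e^{-t}\ \text{ for all } t\ge0\Big\},$$
where $f^*$ is the decreasing rearrangement of $|f|$. This set contains $0$ and its closed convex hull is the unit ball. Yet the ball has points whose distance to $B$ is arbitrarily close to 1.

Section 2 reformulates (1). Section 3 proves that convexity is necessary when the separable subspaces are slicely countably determined in the sense of [1], and also in the subspaces of $L^1$ whose unit ball is relatively compact in measure. Section 4 treats the example above. It follows that Matheron's theorem holds in a dual space $Y^*$ exactly when $Y$ contains no copy of $\ell^1$. These facts suggest that copies of $L^1$ are the only obstruction. Section 5 refutes this with an example in a space having a 1-unconditional basis. The last section deals with functions and with earlier work.

A picture may help. Law (1) asks that $B$ be swept out by slightly smaller copies of itself. In the plane these copies must reach the extreme points of $\operatorname{co}B$, and repeated pushes towards such points fill every hollow. In our subset of $L^1$, a copy shrunk by the factor $1-w$ may be pushed towards any unit vector carried by a set of measure $w$. Such pushes suffice to sweep out $B$, but they use so little support that widely spread functions stay out of reach.

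## 2. Granular sets

Throughout, $X$ is a real Banach space with closed unit ball $B_X$. A *rounding set* is a nonempty closed bounded subset of $X$. Given a nonempty closed set $B$ and $w\in(0,1]$, put
$$h_{a,w}(x):=(1-w)x+wa,\qquad A_w:=\{a\in X: h_{a,w}(B)\subset B\}.$$
The set $A_w$ is closed, and $wA_w=B\boxminus(1-w)B$. A composition of maps $h_{a_i,w_i}$ with $a_i\in A_{w_i}$ is a map $h_{a,w}$ with $1-w=\prod(1-w_i)$ and $a\in A_w$. We use this rule freely.

**PROPOSITION 2.1.** *For a nonempty closed set $B$ the following are equivalent:*

(a) *law (1) holds;*

(b) *$E_{tB}\subset E_{sB}$ whenever $E$ is closed and $0<s\le t$;*

(c) *for every $w\in(0,1)$,*
$$B=\operatorname{cl}((1-w)B+wA_w). \tag{2}$$

PROOF. (a)⇒(c). Since $B_B=B$, law (1) gives $B_{(1-w)B}=B$, which is (2).

(c)⇒(b). By (2), $tB=\operatorname{cl}(sB+C)$ for some set $C$. If $x+tB\subset E$, then $x+c+sB\subset E$ for each $c\in C$. Hence $x+tB\subset E_{sB}$.

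(b)⇒(a). We argue as in [11, Cor. 2.11]. Erasement is increasing in $E$, idempotent, and makes sets smaller. With $r=s\vee t$ we get
$$E_{rB}=(E_{rB})_{rB}\subset(E_{sB})_{tB}\subset E_{sB}\cap E_{tB}=E_{rB}.\qquad\square$$

**DEFINITION 2.2.** A set satisfying these conditions is called *granular*.

Every closed cone is granular, so boundedness will be needed in all convexity results.

**LEMMA 2.3.** (a) *Nonempty closed convex sets are granular. If $B,B'$ are granular and $T$ is a continuous linear map, then $\operatorname{cl}(B+B')$ and $\operatorname{cl}T(B)$ are granular.*

(b) *If a rounding set $B$ satisfies (2) for some $w$, then $A_w\subset B$ and $\overline{\operatorname{co}}A_w=\overline{\operatorname{co}}B$.*

PROOF. (a) Relation (2) holds if and only if $B=\operatorname{cl}((1-w)B+C)$ for some set $C$. This condition passes to sums and images, and for convex $B$ one takes $C=wB$.

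(b) The iterates of $h_{a,w}$ converge to $a$, so $A_w\subset B$. The support functions are finite and satisfy $\sigma_B=(1-w)\sigma_B+w\sigma_{A_w}$. Hence $\sigma_{A_w}=\sigma_B$. $\square$

## 3. Convexity results

A *slice* of a bounded convex set $K$ is a nonempty intersection of $K$ with an open half-space. Following [1], $K$ is *slicely countably determined* (SCD) if it has slices $S_1,S_2,\dots$ such that $K\subset\overline{\operatorname{co}}\{a_n:n\ge1\}$ for every choice of points $a_n\in S_n$. A separable Banach space is SCD if all its bounded convex subsets are SCD.

By [1, Examples 3.2], a separable space is SCD if it contains no copy of $\ell^1$ or if it is strongly regular. The latter means that every nonempty bounded convex set has convex combinations of slices of arbitrarily small diameter. It follows from the Radon–Nikodým property.

**LEMMA 3.1.** *Suppose a rounding set $B$ satisfies (2) for arbitrarily small $w$, and $K:=\overline{\operatorname{co}}B$ is SCD. Then $B=K$.*

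PROOF. Let $(S_n)$ be as above, $z\in K$ and $\eta>0$. Choose numbers $w_n$ satisfying (2) with $\sum w_n\le\eta$. By Lemma 2.3 there are points $a_n\in A_{w_n}\cap S_n$. Some convex combination $z'=\sum_{n\le N}\lambda_na_n$ is within $\eta$ of $z$.

Starting from $\mu_0=1$, choose integers $k_n\ge0$ so that the numbers $\mu_n:=\mu_{n-1}(1-w_n)^{k_n}$ satisfy
$$\lambda_n-w_n\le\mu_{n-1}-\mu_n\le\lambda_n .$$
This is possible. Indeed $\mu_{n-1}\ge\lambda_n+\dots+\lambda_N$ by induction, and as $k_n$ grows, $\mu_{n-1}-\mu_n$ increases from $0$ towards $\mu_{n-1}$ in steps of size at most $w_n$. For any $b\in B$, the point
$$h_{a_1,w_1}^{k_1}\circ\dots\circ h_{a_N,w_N}^{k_N}(b)=\sum_{n\le N}(\mu_{n-1}-\mu_n)a_n+\mu_Nb$$
lies in $B$ and is within $\eta\operatorname{diam}K$ of $z'$. Since $B$ is closed, $z\in B$. $\square$

**THEOREM 3.2.** *If every separable closed subspace of $X$ is SCD, then every granular rounding set in $X$ is convex.*

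PROOF. Let $B$ be such a set and $x,y\in B$. Starting from $Q_0=\{x,y\}$, choose increasing sequences of countable sets $Q_n\subset B$ and $C_{w,n}\subset A_w$, for rational $w\in(0,1)$, such that
$$Q_n\subset\operatorname{cl}((1-w)Q_{n+1}+wC_{w,n+1}),\qquad (1-w)Q_n+wC_{w,n}\subset Q_{n+1}.$$
The separable set $B':=\operatorname{cl}\bigcup Q_n$ satisfies $B'=\operatorname{cl}((1-w)B'+w\bigcup_nC_{w,n})$ for these $w$. By Lemma 3.1 it is convex, so $[x,y]\subset B'\subset B$. $\square$

**COROLLARY 3.3.** *A granular rounding set $B\subset X$ is convex in each of the following cases:*

(a) *$X$ is strongly regular, for instance $X$ has the Radon–Nikodým property;*

(b) *$X$ contains no copy of $\ell^1$;*

(c) *$B$ is weakly closed.*

PROOF. The properties in (a) and (b) pass to subspaces. For (c), note that $\operatorname{cl}T(B)$ is convex for every continuous linear $T:X\to\mathbf R^n$. Hence $B$ is weakly dense in its convex hull. $\square$

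The next result will show that the assumption of Theorem 3.2 is not necessary.

**THEOREM 3.4.** *Let $\nu$ be a probability measure and let $X$ be a closed subspace of $L^1(\nu)$ whose unit ball is relatively compact in measure. Then every granular rounding set in $X$ is convex.*

PROOF. Let $B$ be such a set. We may assume $K:=\overline{\operatorname{co}}B\subset B_X$. Put $|f|_0:=\int\min(|f|,1)\,d\nu$.

*Step 1. Given $x\in K$, $w\in(0,1)$ and $\eta>0$, there are finitely many points $g_1,\dots,g_L\in K$ with*
$$d(g_l,A_w)\le\eta,\qquad |g_l-x|_0\le5\eta,\qquad \Big\|\frac1L\sum_l g_l-x\Big\|\le\eta. \tag{3}$$

For a large integer $M$, define $v$ by $(1-v)^M=1-w$, so that $Mv\le-\log(1-w)$. Approximate $x$ by a convex combination of points of $B$. To each of these points apply (2), with parameter $v$, $qM$ times, where $q$ is fixed with $(1-w)^q\le\eta/12$. This shows that $x$ is within $\eta/2$ of a convex combination of at most $cM$ points of $A_v$, with $c$ independent of $M$. Rounding the coefficients, we see that for each $n\ge4cM/\eta$ the point $x$ is within $\eta$ of the mean of $n$ points of $A_v$, repetitions being allowed.

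Let $k:=\lfloor\eta w/(2v)\rfloor$. For large $M$ the ratio $k/M$ stays away from $0$. So we can take $n=kL$ with $L$ independent of $M$. Label the $n$ points $a_{i,l}$, with $1\le i\le k$ and $l\in\mathbf Z/L\mathbf Z$. Take independent uniform variables $\theta_i\in\mathbf Z/L\mathbf Z$ and put
$$g_l:=\frac1k\sum_i a_{i,l+\theta_i}.$$
The last inequality in (3) is clear. For the first one, observe that $A_w\supset\sum_{j<M}w^{-1}v(1-v)^jA_v$. These coefficients add up to 1 and are at most $v/w$. Splitting them into $k$ consecutive groups, we find that any mean of $k$ points of $A_v$ is within $2kv/w\le\eta$ of $A_w$.

Now cover $K$ by finitely many $|\cdot|_0$-balls of radius $\eta/L$, independently of $M$. The $g_l$ have the same law. For one of the centres $z$, the variable $Z_l:=|g_l-z|_0$ is therefore at most $\eta/L$ with a probability bounded below independently of $M$. Changing one $\theta_i$ changes $Z_l$ by at most $2/k$, so $\operatorname{Var}Z_l\le2/k$ by the Efron–Stein inequality. Hence, for large $M$, some outcome gives $Z_l\le2\eta/L$ for all $l$. Then $|L^{-1}\sum g_l-z|_0\le2\eta$, and the second inequality in (3) follows.

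*Step 2.* Let $\xi\in X^*$, $\varepsilon>0$ and $\Phi:=\xi+\varepsilon\|\cdot\|$. Ekeland's principle [3] gives $x\in K$ with $\Phi(x)\ge\sup_K\Phi-\varepsilon$ and
$$\Phi(g)\le\Phi(x)+\tfrac\varepsilon2\|g-x\|\qquad(g\in K).$$
Fix $w$ and take $g_l$ as in (3). We have
$$\|g_l\|\ge\|x\|+\|g_l-x\|-2\int\min(|x|,|g_l-x|)\,d\nu,$$
and the integral tends to $0$ with $\eta$, uniformly in $l$. Thus $\xi(g_l-x)+\frac\varepsilon2\|g_l-x\|\le o(1)$. Averaging over $l$ gives $\min_l\|g_l-x\|\to0$, so $x\in A_w$.

Hence $x$ belongs to $S:=\bigcap_wA_w$, the set of points at which $B$ is starshaped. This is a closed convex subset of $B$. Since $\xi(x)\ge\sigma_K(\xi)-2\varepsilon$, we obtain $\sigma_S=\sigma_K$, and so $K=S\subset B$. $\square$

## 4. A nonconvex example in $L^1$

In this section $X=L^1(0,\infty)$ unless stated otherwise, and $|S|$ is the Lebesgue measure of $S$. Put
$$\rho_t(f):=\int_t^\infty f^*=\inf\Big\{\int_{(0,\infty)\setminus S}|f| : |S|\le t\Big\}.$$
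This quantity is 1-Lipschitz in $f$ and convex in $t$, and $\rho_{s+t}(f+g)\le\rho_s(f)+\rho_t(g)$. For $\theta\ge1$ let
$$B^\theta:=\{f:\rho_t(f)\le e^{-\theta t}\text{ for all }t\ge0\}.$$

**THEOREM 4.1.** *The set $B:=B^1$ is a symmetric granular rounding set containing $0$, and $\overline{\operatorname{co}}B=B_X$. For $N\ge1$, the unit vector $z_N:=N^{-1}1_{(0,N)}$ satisfies*
$$d(z_N,B)\ge1-\frac{1+\log N}{N}.$$
*In particular, $B$ is not convex.*

PROOF. Clearly $B$ is closed and symmetric, and $0\in B\subset B_X$. For $w\in(0,1]$ let $U_w$ be the set of $a\in B_X$ vanishing outside a set of measure $w$.

We first show that $U_w\subset A_w$. Let $a\in U_w$ and $f\in B$. For $t\ge w$,
$$\rho_t(h_{a,w}(f))\le(1-w)\rho_{t-w}(f)\le(1-w)e^we^{-t}\le e^{-t}.$$
For $t\le w$, convexity in $t$ gives $\rho_t(a)\le1-t/w$, so that
$$\rho_t(h_{a,w}(f))\le(1-w)+w(1-t/w)=1-t\le e^{-t}.$$

Next let $\theta>1$, and let $v\in(0,1)$ be so small that $\ell:=-\theta^{-1}\log(1-v)\le v$. We claim that
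$$B^\theta\subset(1-v)B^\theta+vU_v. \tag{4}$$
Given $f\in B^\theta$, choose increasing sets $S_t$ with $|S_t|=t$ and $\int_{S_t}|f|=\int_0^tf^*$. Let $\alpha\ge0$ be the least number with $\int_\alpha^{\alpha+\ell}f^*\le v$. Equality holds if $\alpha>0$. Put $S:=S_{\alpha+\ell}\setminus S_\alpha$ and $g:=f-f1_S$. Then $f1_S\in vU_v$. For $t\ge\alpha$, removing the set $S_{t+\ell}\setminus S$, of measure $t$, shows that
$$\rho_t(g)\le\rho_{t+\ell}(f)\le(1-v)e^{-\theta t}.$$
For $t<\alpha$, removing $S_t$ shows that
$$\rho_t(g)\le\rho_t(f)-v\le(1-v)e^{-\theta t}.$$
Thus $g\in(1-v)B^\theta$, which proves (4).

Given $w\in(0,1)$, write $1-w=(1-v)^M$ with $M$ large and apply (4) $M$ times. We get $B^\theta\subset(1-w)B+wA_w$ for every $\theta>1$. If $f\in B$, then $\theta f(\theta\,\cdot)$ lies in $B^\theta$ and tends to $f$ as $\theta\downarrow1$. Hence (2) holds.

Finally, $U_1\subset B$ and $\overline{\operatorname{co}}U_1=B_X$. For $f\in B$ we have $\|z_N-f\|\ge\rho_t(z_N)-\rho_t(f)\ge1-t/N-e^{-t}$, and we take $t=\log N$. $\square$

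Recall that a set is *solid* if it is the closure of its interior.

**COROLLARY 4.2.** *Every Banach space $X$ containing a copy of $L^1(0,1)$ has a symmetric, solid, nonconvex granular rounding set.*

PROOF. Let $T:L^1(0,\infty)\to X$ be an isomorphic embedding, and let $0<r<d(Tz_2,TB)$. By Lemma 2.3, the set $\operatorname{cl}(TB+rB_X)$ is granular. It is symmetric and solid, and its closed convex hull contains $Tz_2$, while the set itself does not. $\square$

**COROLLARY 4.3.** *All granular rounding sets are convex*

(a) *in a dual space $Y^*$ if and only if $Y$ contains no copy of $\ell^1$;*

(b) *in $C(\Omega)$, with $\Omega$ compact Hausdorff, if and only if $\Omega$ is scattered;*

(c) *in $L^1(\nu)$, with $\nu$ $\sigma$-finite, if and only if $\nu$ is purely atomic.*

PROOF. We combine Corollaries 3.3 and 4.2 with known dichotomies. If $Y$ contains no copy of $\ell^1$, then $Y^*$ is strongly regular, by a theorem of Bourgain (see [4]). Otherwise $Y^*$ contains $L^1(0,1)$ ([5], [13]). If $\Omega$ is scattered, then $C(\Omega)$ contains no copy of $\ell^1$. Otherwise it contains $C[0,1]$ ([14]), hence $L^1(0,1)$. If $\nu$ is purely atomic, then $L^1(\nu)$ has the Radon–Nikodým property. Otherwise it contains $L^1(0,1)$. $\square$

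## 5. An example with an unconditional basis

A space with an unconditional basis contains no copy of $L^1(0,1)$ [9, Prop. 1.d.1]. The next example therefore needs a different mechanism. Whenever a point has to be decomposed as in (2), we create new coordinates for that purpose.

**THEOREM 5.1.** *There is a Banach space with a 1-unconditional basis which contains a nonconvex granular rounding set.*

We build a countable set $\Lambda$ of *letters*, in successive finite *blocks*. Each letter $a$ has a *size* $w(a)\in(0,1]$ and a finitely supported vector $v_a$ on the index set $\{0\}\cup\Lambda$. The unit vectors are denoted by $e_0$ and $e_a$.

A *word* is a sequence $\omega=((a_1,s_1),\dots,(a_k,s_k))$ with $w(a_i)\le s_i\le1$ and $s_k=1$. It is *rational* if the $s_i$ are rational. Its *law* $\pi_\omega$ puts mass $s_i\prod_{j<i}(1-s_j)$ on $a_i$, the masses of a repeated letter being added. Its *value* is
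$$\sum_a\pi_\omega(a)v_a=h_{v_{a_1},s_1}\circ\dots\circ h_{v_{a_k},s_k}(0).$$

Each block $F$ has an *order* $n\ge2$ and a *parent* $b_F$. The parent is either $\pm e_0$ or the value of a specified rational word $\omega_F$ in letters of earlier blocks. The block consists of new letters $a_1,\dots,a_{n^2}$. They have size $1/n$, except the last one, which has size 1. Let $p$ denote the law of the word $((a_j,w(a_j)))_j$. Then $p(a)\le w(a)$ and $p(a)<1$ for $a\in F$. Put
$$v_a:=b_F+e_a-\sum_{c\in F}p(c)e_c\qquad(a\in F).$$
Thus the word $((a_j,w(a_j)))_j$ has value $b_F$. By a diagonal enumeration, we arrange that $e_0$, $-e_0$ and every rational word serve as parents for blocks of every order.

The coordinates have a probabilistic description. Let $\pi$ be a finitely supported probability on $\Lambda$, and consider a Markov chain with initial law $\pi$. From a letter of $F$ it jumps with law $\pi_{\omega_F}$, unless $b_F=\pm e_0$, in which case it stops with that sign. It visits blocks in strictly decreasing order. Let $m_\pi(a)$ and $m_\pi(F)$ be the probabilities of visiting $a$ and $F$, and let $P_\pm$ be the probabilities of the two signs. By induction on the blocks, the vector $x_\pi:=\sum\pi(a)v_a$ satisfies
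$$x_\pi(a)=m_\pi(a)-m_\pi(F)p(a)\quad(a\in F),\qquad x_\pi(0)=P_+-P_-. \tag{5}$$

For finitely supported $x$ define
$$\|x\|:=\sup\Big\{\sum_i\lambda(i)|x(i)| :\ \lambda\ge0,\ \sum_i\lambda(i)|v_a(i)|\le1\text{ for all }a\in\Lambda\Big\}.$$
This is finite, because each coordinate is nonzero in some $v_a$. By (5) the coordinates of the $v_a$ lie in $[-1,1]$, so $\|x\|\ge\max_i|x(i)|$. Also $\|v_a\|\le1$. The unit vectors form a 1-unconditional basis of the completion $X$.

Let $W\subset B_X$ be the set of values of all words, and let $B:=\operatorname{cl}W$. Note that $\pm e_0\in W$.

**LEMMA 5.2.** *The set $B$ is granular.*

PROOF. Putting a letter in front of a word shows that $v_a\in A_s$ for $w(a)\le s\le1$. Fix $w\in(0,1)$ and the value $x$ of a rational word. Take a block with parent $x$ and large order $n$. Let $k$ be the largest integer with $(1-1/n)^k\ge1-w$. For large $n$ we have $1\le k<n^2$, so
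$$x=h_{v_{a_1},1/n}\circ\dots\circ h_{v_{a_k},1/n}(x')$$
for some $x'\in W$. Increase the parameter of the last map until the composition has ratio $1-w$. The resulting point lies in $(1-w)B+wA_w$, and its distance to $x$ is
$$\big((1-1/n)^k-(1-w)\big)\|v_{a_k}-x'\|\le2/n.$$
Values of rational words are dense in $B$, so (2) holds. $\square$

For a finitely supported $\varphi:\Lambda\to[0,1]$ and $G\subset\Lambda$, put
$$\Pi(\varphi,G):=\prod_{a\in G}(1-w(a)\varphi(a)).$$

**LEMMA 5.3.** (a) *For every word $\omega$ and $r\in[0,1]$ there is $\psi:\Lambda\to[0,1]$, vanishing off the letters of $\omega$, with $\sum\pi_\omega\psi\ge r$ and $\Pi(\psi,\Lambda)\ge1-r$.*

(b) *For every block $F$, one has $\sum_{a\in F}p(a)\varphi(a)\le1-\Pi(\varphi,F)$.*

PROOF. (a) Since $s_k=1$, there are $i$ and $\theta\in[0,1]$ with
$$1-r=(1-s_1)\cdots(1-s_{i-1})(1-\theta s_i).$$
Give the mark 1 to $a_1,\dots,a_{i-1}$ and the mark $\theta$ to $a_i$. Let $\psi(a)$ be the largest mark received by $a$, or $0$ if there is none. The masses of these $i$ positions, multiplied by their marks, add up to $r$. This gives the first inequality. The second follows from $w(a_j)\le s_j$.

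(b) For $a\in F$ take independent events $G_a$ and $H_a$ with probabilities $w(a)$ and $\varphi(a)$. The first letter $a$ for which $G_a$ occurs has law $p$. The left-hand side is the probability that $H_a$ occurs for this letter. It is at most the probability of $\bigcup_a(G_a\cap H_a)$. $\square$

Since $\pm e_0\in B$, the following lemma completes the proof of Theorem 5.1.

**LEMMA 5.4.** *Every $u\in W$ satisfies $\|u\|>1/200$.*

PROOF. Suppose $\|u\|\le\eta:=1/200$, where $u=x_\pi$ and $\pi=\pi_\omega$. Write $m=m_\pi$. Call a block $F$, and its letters, *heavy* if $m(F)\ge2/3$, and *light* otherwise. There are finitely many heavy blocks. Since $P_\pm\le(1+\eta)/2$, the blocks with parent $\pm e_0$ are light.

*Step 1: the heavy coordinates.* Put $V(x):=\sum_{a\text{ heavy}}|x(a)|$. We show that
$$V(u)<0.021,\qquad V(v_c)<4.07\quad(c\in\Lambda). \tag{6}$$
We may assume that there is a heavy block. Let $R$ be the maximum of $V(b_F)$ over the heavy blocks.

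By induction on the blocks, $V(v_c)\le R+2$ for all $c$. Indeed, if $c$ lies in a heavy block $F$, then $V(v_c)\le V(b_F)+2$. If $F$ is light, then $V(v_c)=V(b_F)$, and $b_F$ is either $\pm e_0$ or a convex combination of earlier vectors $v_a$.

Take a heavy $F$ with $V(b_F)=R$. Let $Q$ be the projection onto the coordinate $0$ and the blocks preceding $F$. Follow the chain until it enters $F$, enters an earlier block, or stops. This gives
$$Qu=m(F)b_F+(1-m(F))z,$$
where $z$ is a convex combination of $\pm e_0$ and of vectors $v_a$. Hence
$$V(u)\ge V(Qu)\ge\tfrac23R-\tfrac13(R+2)=\tfrac13(R-2).$$
Therefore $V(v_c)\le3V(u)+4$ for all $c$. The definition of the norm now yields $V(u)\le\eta(3V(u)+4)$. So $V(u)\le4/197$, and (6) follows.

*Step 2: marking letters.* We construct a finitely supported $\varphi:\Lambda\to[0,1]$ such that

(i) $\sum\pi\varphi\ge1/3$;

(ii) $\sum\pi_{\omega_F}\varphi\ge\sum_{a\in F}p(a)\varphi(a)$ for each heavy block $F$;

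(iii) $\sum_{a\text{ light}}p(a)\varphi(a)\le\log(3/2)$.

Start with the function given by Lemma 5.3 (a) for $\omega$ and $r=1/3$. Then treat the heavy blocks from the last to the first. To treat $F$, put $r:=\sum_{a\in F}p(a)\varphi(a)$, take $\psi$ from Lemma 5.3 (a) for $\omega_F$ and $r$, and replace $\varphi$ by $\varphi\vee\psi$. This only increases $\varphi$, and only on blocks preceding $F$. So (i) and (ii) hold at the end.

Let $G$ be the set of letters outside the blocks treated before $F$. By Lemma 5.3,
$$\Pi(\varphi\vee\psi,G\setminus F)\ge\Pi(\varphi,G\setminus F)(1-r)\ge\Pi(\varphi,G).$$
The product over the untreated letters is initially at least $2/3$, and hence stays so. At the end it is the product over the light letters. Since $p\le w$, this gives (iii).

*Step 3: the light coordinates.* We define $y:\Lambda\to[0,1]$ with $y\ge\varphi$, block by block in increasing order. Put $y_F:=\sum\pi_{\omega_F}y$, or $y_F:=0$ if $b_F=\pm e_0$. On a light block $F$ let $y:=\varphi\vee y_F$. On a heavy block, (ii) gives $\sum_Fp\varphi\le y_F\le1$, so we can choose $y$ with $\varphi\le y\le1$ and $\sum_Fpy=y_F$.

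For $a\in F$ put $\lambda(a):=y(a)-y_F$. Then $|\lambda|\le1$ everywhere, $0\le\lambda\le\varphi$ on light letters, and $\sum_Fp\lambda=0$ on heavy blocks.

The number $y_F$ is the expected value of $y$ at the next letter of the chain. So $\sum\pi'y=\sum m_{\pi'}\lambda$ for every finitely supported initial law $\pi'$. By (5), a heavy block $F$ contributes $\sum_{a\in F}\lambda(a)x_{\pi'}(a)$ to the last sum. Consequently
$$\Big|\sum_{a\text{ light}}m_{\pi'}(a)\lambda(a)-\sum_a\pi'(a)y(a)\Big|\le V(x_{\pi'}). \tag{7}$$

Let $q(x):=\sum_{a\text{ light}}\lambda(a)|x(a)|$. Apply (7) to the Dirac mass at a letter $c$. With (5), (6) and (iii) we obtain
$$q(v_c)\le1+4.07+\log(3/2)<5.5 .$$
Hence $q(u)\le5.5\,\eta<0.03$, by the definition of the norm. On the other hand, $u(a)\ge m(a)-\frac23p(a)$ for light $a$. So (7), (i), (6) and (iii) give
$$q(u)\ge\tfrac13-0.021-\tfrac23\log(3/2)>0.04 .$$
This is a contradiction. $\square$

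Adding a small ball, as in Corollary 4.2, makes this example solid.

## 6. Regularization of functions and comparisons with earlier results

In [11], the regularization $f_b$ of a lower semicontinuous function $f$ by a kernel $b$ is the function whose epigraph is $(\operatorname{epi}f)_{\operatorname{epi}b}$. Write $b^t:=t\,b(\cdot/t)$. The semigroup law is proved there for the rolling ball kernel [11, Cor. 3.8]. Our examples extend it to some nonconvex kernels.

**PROPOSITION 6.1.** *Let $B$ be a nonconvex granular rounding set and $b:=d(\cdot,B)^2$. Then $b$ is continuous, coercive and nonconvex, and $(f_{b^s})_{b^t}=f_{b^{s\vee t}}$ for every lower semicontinuous $f$ and all $s,t>0$.*

PROOF. The zero set of $b$ is $B$, so $b$ is not convex. The set $\operatorname{epi}b=\operatorname{cl}(B\times\{0\}+\operatorname{epi}\|\cdot\|^2)$ is granular by Lemma 2.3, and $\operatorname{epi}b^t=t\operatorname{epi}b$. $\square$

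The closest earlier results are Matheron's theorem and the work of Kraus, Heijmans and Dougherty [7], [8], who treated an analogous question for functions, also on locally convex spaces. As far as we know, the earlier convexity results all assume compactness. Lemma 3.1 replaces the extreme points of the classical argument by the determining slices of [1]. The example of Section 4 was suggested by the measure $S\mapsto1_S$, the standard witness to the failure of Lyapunov's convexity theorem in $L^1$ (see [15]). The asymptotic additivity of the $L^1$ norm used in Theorem 3.4 is classical, and is applied to the same class of subspaces in [2].

Kadets and Werner [6], modifying a construction of Bourgain and Rosenthal, found a separable subspace of $L^1$ with the Daugavet property whose unit ball is relatively compact in measure. This space is not SCD [1, Example 2.13], yet Theorem 3.4 applies to it. In the other direction, Theorem 3.2 shows that the space of Theorem 5.1 is not SCD. The first space with an unconditional basis that is not SCD was found by Lõo and Perreau [10]. The Kadets–Werner space shows that failure of the SCD property alone does not produce a nonconvex granular rounding set.

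We can summarize the situation as follows.

**COROLLARY 6.2.** *Among separable Banach spaces, those in which every granular rounding set is convex form a class that strictly contains the SCD spaces and is strictly contained in the class of spaces with no copy of $L^1(0,1)$.*

We have not obtained a description of this class by another Banach space property, apart from the cases settled in Corollary 4.3.
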